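# The Lipschitz Cost of Frame Averaging over Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frame averaging makes any network invariant by evaluating it on a few rotated copies of the input. Weighted frames are known to preserve continuity, but how much they must inflate the Lipschitz constant of the network has remained open. We study this question for $SO(d)$ and $O(d)$ acting on $n$ points in $\mathbb R^d$. For orthonormal or well-conditioned inputs, a frame of size $n\cdot\mathrm{poly}(d)$ loses only a factor $O(\sqrt{\log d})$. When $n\ge 2d$, every frame of size at most $\exp(d^{1/3})$ loses a factor of this order. For arbitrary point clouds, we give a frame of size $O(dn)$ whose loss does not depend on $n$. The loss of efficient frames can therefore be bounded uniformly in the number of points, but not in the dimension.

## 1 Introduction

Orthogonal symmetries appear throughout machine learning, for example in interatomic potentials (Pozdnyakov and Ceriotti, 2023), in shape analysis (Puny et al., 2022), and in spectral encodings of graphs (Lim et al., 2023). In the first two examples the dimension is three and the number of points is large. In the last one the input is an orthonormal basis of an eigenspace, and the dimension of the group can be large too.

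The classical way to make a function $f$ invariant under a compact group $G$ is to replace it by
$$X\mapsto\int_G f(gX)\,dg .$$
This never increases the Lipschitz constant of $f$, a quantity that controls robustness and enters generalization bounds (Sverdlov et al., 2026). However, it takes infinitely many evaluations of $f$.

A *frame* replaces the integral by a finite average over rotations that depend on $X$. Dym et al. (2024) showed that unweighted frames can destroy continuity, and they constructed weighted frames that preserve it. Their guarantee is qualitative. It leaves open whether a small frame can keep Lipschitz constants bounded, as the full average does.

We answer this question with three results.

1. For well-conditioned inputs, we construct a frame of size $O(d^8n)$ that multiplies Lipschitz constants by $O(\sqrt{\log d})$.
2. We prove a matching lower bound for all frames of size up to $\exp(d^{1/3})$. This is our main result. The same theorem shows that a bounded loss requires $\exp(\Omega(\sqrt d))$ evaluations.
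3. On all of $\mathbb R^{d\times n}$, we construct a frame of size $O(dn)$ whose loss depends only on $d$. For $SO(3)$, it uses $27n$ evaluations and loses an absolute constant.

After reviewing related work, we define frames and their loss in Section 2. Section 3 determines the optimal loss on well-conditioned inputs, Section 4 treats arbitrary clouds, and Section 5 lists what remains open. The Appendix contains the proofs.

### 1.1 Related work

**Frames and canonicalization.** Frame averaging is due to Puny et al. (2022), and canonicalization is the case of a single evaluation (Kaba et al., 2023). Lin et al. (2024) build minimal frames from QR factorizations and note that they can be discontinuous.

Pozdnyakov and Ceriotti (2023) weight Gram–Schmidt coordinate systems by cutoff functions, a device that we also use. Dym et al. (2024) give continuity-preserving rotation frames of size $O(n^{d-1})$. For permutations, the size of such frames has recently been related to the Schwarz genus (arXiv:2612.29248).

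These results concern continuity and size. We know of no earlier upper bound on the Lipschitz loss of finite rotation frames that is uniform in $n$, and of no lower bound that grows with $d$.

**Stable invariant models.** Stability can also be obtained from special architectures (Huang et al., 2024). Continuity can be obtained by letting the canonical form depend on the network (arXiv:2509.24886). Our lower bound concerns frames, which must work for every network, and does not apply to these approaches.

**Techniques.** Our upper bounds use the first-order expansion of the QR factorization (Stewart, 1977; see Chen et al., 2023, Lemma 3.2, for the skew-symmetric form used here). The lower bound borrows the chaining of small Gaussian rotations from Kindler and O'Donnell (2012), and the dilation of a contraction to an isometry from Halmos (1950).

**Notation.** We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M$, and $\sigma_{\min}(M)$ for the smallest. The operator and Frobenius norms are $\|M\|_2$ and $\|M\|_F$. The Ky Fan norm is $\|M\|_{(k)}=\sum_{i\le k}\sigma_i(M)$. The 1-Wasserstein distances for the costs $\|\cdot\|_F$ and $\|\cdot\|_{(k)}$ are $\mathcal W$ and $\mathcal W_{(k)}$. A standard Gaussian matrix has i.i.d. $N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $n>d\ge2$.

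## 2 Weighted Frames and Their Lipschitz Loss

Let $G$ be $SO(d)$ or $O(d)$, acting on $\mathbb R^{d\times n}$ by left multiplication. Besides the whole space, we consider the invariant sets
$$\mathrm{St}=\{X:XX^\top=I_d\},\qquad \mathcal X_\kappa=\{X:0<\sigma_1(X)\le\kappa\,\sigma_d(X)\}.$$

**Definition 2.1.** A *frame of size $N$* on an invariant set $\mathcal X\supseteq\mathrm{St}$ assigns to each $X\in\mathcal X$ a probability measure $\nu_X$ on the orbit $GX$. Each $\nu_X$ has at most $N$ atoms, and $\nu_{gX}=\nu_X$ for all $g\in G$. The frame turns $f$ into the invariant function $\mathcal I_\nu f(X)=\int f\,d\nu_X$. Its *loss* is
$$L(\nu)=\sup_{\mathrm{Lip}(f)\le1}\mathrm{Lip}(\mathcal I_\nu f)=\sup_{X\ne X'}\frac{\mathcal W(\nu_X,\nu_{X'})}{\|X-X'\|_F}.$$

The second equality is Kantorovich duality. Dym et al. (2024) place their measures on $G$, and pushing these forward by $g\mapsto g^{-1}X$ gives the definition above. A frame with finite loss preserves continuity.

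We always have $L(\nu)\ge1$. To see this, take $X'$ to be the point of a different orbit that is nearest to $X$.

We will use two reductions.

- If $\nu$ is an $SO(d)$-frame and $J$ is a fixed reflection, then $(\nu_X+\nu_{JX})/2$ is an $O(d)$-frame with twice the size and no larger loss. So it suffices to prove upper bounds for $SO(d)$ and lower bounds for $O(d)$.
- A frame on $\mathrm{St}$ induces measures on the group. For $X$ of rank $d$, let $\hat X=(XX^\top)^{-1/2}X$, and let $\mu_X$ be the law of $\hat XZ^\top\in G$ with $Z\sim\nu_{\hat X}$. Then $\mu_{gX}=g\mu_X$.

For the second reduction, the triangle inequality and Lemma H.2(a) give
$$\mathcal W(\mu_X,\mu_{X'})\le(1+L(\nu))\|\hat X-\hat X'\|_F\le\frac{6L(\nu)}{\sigma_{\min}(X)}\|X-X'\|_F. \tag{1}$$

## 3 The Optimal Loss on Well-Conditioned Inputs

### 3.1 A frame from random QR factorizations

A matrix $B\in\mathbb R^{d\times(d-1)}$ of full column rank factors uniquely as $B=Q\binom{R}{0}$. Here $Q=Q(B)\in SO(d)$, and $R$ is upper triangular with positive diagonal.

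Suppose that $B$ moves with velocity $E$. Then $\Omega(B,E)=Q^\top\dot Q$ is skew-symmetric and $\dot RR^{-1}$ is upper triangular. Differentiating the factorization gives
$$\Omega(B,E)_{ij}=(Q^\top ER^{-1})_{ij}\quad(i>j),\qquad\|\Omega(B,E)\|_F\le\frac{\sqrt2\,\|E\|_F}{\sigma_{\min}(B)}. \tag{2}$$
The same formulas hold for $W^\top\dot W$ in a thin factorization $B=WR$ of any shape. For Gaussian matrices, the triangular truncation in (2) makes $\Omega$ far smaller than the worst-case bound.

**Lemma 3.1 (Mean speed of the QR factor).** *Let $B\in\mathbb R^{d\times(d-1)}$ be standard Gaussian. Let $E$ be independent of $B$, with i.i.d. $N(0,\Gamma)$ columns, where $\operatorname{tr}\Gamma=1$. Then*
$$\mathbb E\|\Omega(B,E)\|_F\le\sqrt{2+2\log d}+\sqrt\pi .$$

Draw independent standard Gaussian matrices $A_1,\dots,A_T\in\mathbb R^{n\times(d-1)}$ once and for all. Put $\tau=c_0d^{-2}$ and $w(B)=\min\{1,(\sigma_{\min}(B)/\tau-1)_+\}$. Our frame is
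$$\nu_X=\frac{\sum_t w(\hat XA_t)\,\delta_{Q(\hat XA_t)^\top X}}{\sum_t w(\hat XA_t)}. \tag{3}$$

**Theorem 3.2 (Upper bound).** *For a small absolute constant $c_0$ and some $T\le Cd^8n$, the following holds with probability at least $1/2$. For every $\kappa\ge1$, formula (3) defines an $SO(d)$-frame on $\mathcal X_\kappa$ with*
$$L(\nu)\le C\kappa\sqrt{\log d}.$$

### 3.2 A matching lower bound

The factor $\sqrt{\log d}$ is not specific to the QR factorization.

**Theorem 3.3 (Lower bound).** *Let $n\ge2d$. Every $SO(d)$-frame or $O(d)$-frame of size $N$ on an invariant set containing $\mathrm{St}$ satisfies*
$$L(\nu)^2\ge c\,\log\frac{d}{\log^2(eN)}.$$

The proof shows that the motion of the selected rotations must be large in every Ky Fan norm $\|\cdot\|_{(k)}$ over a wide range of $k$. These scales add in squares, which produces the logarithm.

To treat one scale, we smooth the frame into a matrix field. If the motion were small, this field would have few small singular values. We then reflect the input along a short random path and reach a topological contradiction.

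For $F\in\mathbb R^{d\times d}$, let $r(F)$ be the number of singular values below $1/2$. Let $\Pi_1(F)$ and $\Pi_2(F)$ project onto the corresponding left and right singular vectors. For a unit vector $u$, put $J_u=I-2uu^\top$.

**Lemma 3.4 (Cost of a reflection).** *There is a smooth map $\mathcal P$ from $d\times d$ matrices to orthogonal projections on $\mathbb R^{2d}$ with the following properties.*

*(i) Its derivative satisfies both $\|D\mathcal P(F)[E]\|_2\le C\|E\|_2$ and*
$$\|D\mathcal P(F)[E]\|_2\le C\big(\|\Pi_1(F)E\|_F+\|E\,\Pi_2(F)\|_F\big).$$

*(ii) If $\|\Pi_1(F)u\|^2<1/2$, then every continuous path from $F$ to $J_uF$ contains a point $F'$ with $\|\mathcal P(F')-\mathcal P(F)\|_2\ge1$.*

The smoothing must not mix distant atoms, since their average could vanish. We therefore average only near a reference matrix $O$.

Fix $k\le d$, $\lambda>0$ and $\eta\in(0,1)$, and put $\rho=\sqrt{1-\eta^2}$. Let $\mu$ come from an $O(d)$-frame as in Section 2. Given $Y$, draw a standard Gaussian matrix $\Xi$ and then $U\sim\mu_{\rho Y+\eta\Xi}$. Write $\pi_Y$ for the law of $U$. For $\|O\|_2\le1$, define
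$$\Psi(Y,O)=-\log\mathbb E\,e^{-\lambda\|U-O\|_{(k)}},\qquad F(Y,O)=e^{\Psi(Y,O)}\,\mathbb E\big[Ue^{-\lambda\|U-O\|_{(k)}}\big]. \tag{4}$$

**Lemma 3.5 (Local averages).** *The functions in (4) have the following properties.*

*(i) $F(gY,gO)=gF(Y,O)$ for $g\in O(d)$. As functions of $O$ in the norm $\|\cdot\|_{(k)}$, $\Psi$ is $\lambda$-Lipschitz, and $F$ is $2\lambda$-Lipschitz into $\|\cdot\|_2$.*

*(ii) If $O$ is orthogonal and $\Psi<\lambda k/2$, then $r(F)\le2\Psi/\lambda$.*

*(iii) Fix $(Y,O)$. Let $H$ be a random matrix whose entries satisfy $\mathbb EH_\alpha H_\beta=\delta_{\alpha\beta}/d$, and let $\partial_H$ denote the derivative in $Y$ along $H$. Then*
$$\mathbb E|\partial_H\Psi|^2\le\frac{2\Psi}{\eta^2d},\qquad\mathbb E\|\partial_H\mathcal P(F)\|_2^2\le C\,\frac{r(F)+\Psi}{\eta^2d}.$$

The size of the frame enters only through an entropy bound on $\Psi$, which is why Theorem 3.3 tolerates very large frames. Together, the two theorems determine the optimal loss.

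**Corollary 3.6.** *Let $n\ge2d$ and $Cd^8n\le N\le\exp(d^{1/3})$. For both groups, the smallest loss of a frame of size $N$ on $\mathrm{St}$ is $\Theta(\sqrt{\log d})$. The same holds on $\mathcal X_\kappa$ for each fixed $\kappa$.*

## 4 Arbitrary Point Clouds

The bound in Theorem 3.2 deteriorates near rank-deficient clouds, where the directions of small singular values move quickly. To cover all inputs, we prevent those directions from influencing how the larger ones are placed.

Let $\mathcal G$ be the set of $X$ with $d$ distinct positive singular values, and let $v_1,\dots,v_d$ be the right singular vectors. For an interval $I\subseteq[d]$, let $P_I$ project onto $\operatorname{span}(v_i:i\in I)$. Put $S=(X^\top X)^{1/2}$.

In this section $\tau=c_1d^{-4}$ for a small absolute constant $c_1$. Draw independent standard Gaussian matrices $A_{t,I,j}\in\mathbb R^{n\times|I|}$ for all $t\in[n]$, all intervals $I$, and all $j\ge1$.

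> **Algorithm 1 (Blockwise QR).** *Input:* $X\in\mathcal G$, $t\in[n]$, $\omega\in[1,2)$.
> 1. Split $[d]$ into blocks by cutting after $l$ whenever $d\log(\sigma_l/\sigma_{l+1})>\omega$.
> 2. For each block $I$, take the first $j$ with $\sigma_{\min}(P_IA_{t,I,j})>\omega\tau$. Let $W_I$ be the thin QR factor of $P_IA_{t,I,j}$.
> 3. Concatenate the $W_I$ in order into $W$, and write $W^\top S=gX$ with $g\in O(d)$.
> 4. *Output* $W^\top S$ with its last row multiplied by $\det g$.

Step 3 is possible because $W$ is an orthonormal basis of the row space of $X$. The output lies in the $SO(d)$-orbit of $X$ and depends on $X$ only through that orbit. Let $\nu_X$ be its law for uniform $(t,\omega)$.

Let $j_{t,I}(X)$ be the first $j$ with $\sigma_{\min}(P_IA_{t,I,j})>2\tau$. No input can force many retries in Step 2.

**Lemma 4.1 (Bounding the retries).** *With probability at least $1/2$, the following bounds hold for all $X\in\mathcal G$, all intervals $I$, and all matrices $M$ with $n$ columns:*
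$$\sum_{t,I'}\big(j_{t,I'}(X)-1\big)<8dn,\qquad\frac1n\sum_t\sum_{j\le j_{t,I}(X)}\|MA_{t,I,j}\|_F\le Cd^{3/2}\|M\|_F .$$

**Theorem 4.2 (All point clouds).** *On the event of Lemma 4.1, $\nu$ extends to an $SO(d)$-frame on $\mathbb R^{d\times n}$ of size $9dn$ with $L(\nu)\le Cd^8$.*

**Remark 4.3.** For $SO(3)$, the frame of Dym et al. (2024) uses $n(n-1)$ evaluations and guarantees continuity. Theorem 4.2 uses $27n$ evaluations and guarantees a Lipschitz bound independent of $n$, including at planar and collinear clouds.

## 5 Concluding Remarks

Efficient rotation frames can have a Lipschitz loss that is independent of the number of points, but the loss must grow with the dimension. On orthonormal and well-conditioned inputs, its optimal order is $\sqrt{\log d}$.

Two quantitative questions remain. First, for clouds of unrestricted condition number, we only place the optimal loss between $c\sqrt{\log d}$ and $Cd^8$. We have not optimized the exponent. Second, we show that a bounded loss needs $\exp(\Omega(\sqrt d))$ evaluations, but we do not determine the exact number.

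## References

- Araki, H. and Yamagami, S. (1981). An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81.
- Bhatia, R. (1997). *Matrix Analysis.* Springer.
- Chen, H., Li, X., and Sun, Q. (2023). Statistical analysis of Karcher means for random restricted PSD matrices. *AISTATS.*
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Dym, N., Lawrence, H., and Siegel, J. W. (2024). Equivariant frames and the impossibility of continuous canonicalization. *ICML.*
- Halko, N., Martinsson, P.-G., and Tropp, J. (2011). Finding structure with randomness. *SIAM Review* 53.
- Halmos, P. (1950). Normal dilations and extensions of operators. *Summa Brasil. Math.* 2.
- Huang, Y., et al. (2024). On the stability of expressive positional encodings for graphs. *ICLR.*
- Kaba, S.-O., et al. (2023). Equivariance with learned canonicalization functions. *ICML.*
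- Kindler, G. and O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. *CCC.*
- Li, R.-C. (1995). New perturbation bounds for the unitary polar factor. *SIAM J. Matrix Anal. Appl.* 16.
- Lim, D., et al. (2023). Sign and basis invariant networks for spectral graph representation learning. *ICLR.*
- Lin, Y., Helwig, J., Gui, S., and Ji, S. (2024). Equivariance via minimal frame averaging for more symmetries and efficiency. *ICML.*
- Pozdnyakov, S. and Ceriotti, M. (2023). Smooth, exact rotational symmetrization for deep learning on point clouds. *NeurIPS.*
- Puny, O., et al. (2022). Frame averaging for invariant and equivariant network design. *ICLR.*
- Stewart, G. W. (1977). Perturbation bounds for the QR factorization of a matrix. *SIAM J. Numer. Anal.* 14.
- Sverdlov, Y., Friedman, B., Hordan, S., and Dym, N. (2026). When and how to canonize: a generalization perspective. arXiv:2605.11008.
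- *Adaptive canonicalization with application to invariant anisotropic geometric networks* (2025). arXiv:2509.24886.
- *The Vassiliev–Karasev lower bound for the Schwarz genus of configuration spaces is sharp* (2026). arXiv:2612.29248.

# APPENDIX

## A Proof of Lemma 3.1

The matrices $Q$, $R$ and $E$ are independent, and $Q$ is uniform on $SO(d)$. Hence (2) gives, for $i>j$,
$$\mathbb E[\Omega_{ij}^2\mid R]=\|R^{-1}e_j\|^2/d .$$

Let $R_j$ be the leading $j\times j$ block of $R$. Then $R_j^\top R_j$ is Wishart with $d$ degrees of freedom, so $\mathbb E\|R_j^{-1}\|_F^2=j/(d-j-1)$ for $j\le d-2$. Taking differences,
$$\mathbb E\|R^{-1}e_j\|^2=\frac{d-1}{(d-j)(d-j-1)} .$$
It follows that
$$2\sum_{j\le d-2}\sum_{i>j}\mathbb E\,\Omega_{ij}^2\le2\sum_{j\le d-2}\frac1{d-j-1}\le2+2\log d .$$

For the last column, $\|R^{-1}e_{d-1}\|^2=(1+\|R_{d-2}^{-1}z\|^2)/\chi^2$. Here $z$ is standard Gaussian, $\chi^2$ is chi-squared with two degrees of freedom, and $R_{d-2},z,\chi$ are independent. The numerator has mean $d-1$, and $\mathbb E\chi^{-1}=\sqrt{\pi/2}$. Thus $\sqrt2\,\mathbb E|\Omega_{d,d-1}|\le\sqrt\pi$. The triangle inequality and Jensen's inequality finish the proof. ∎

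## B Proof of Theorem 3.2

*Step 1: a majorant with small mean.* Let $\zeta(B)=\min\{1,(3-\sigma_{\min}(B)/\tau)_+\}$, and define
$$\Phi(B,E)=w(B)\|\Omega(B,E)\|_F+\frac{2\sqrt d}{\tau}\,\zeta(B)\,(1+\|E\|_F).$$
Let $\mathcal T=\{(X,H):X\in\mathrm{St},\ HX^\top=0,\ \|H\|_F=1\}$.

For $(X,H)\in\mathcal T$, the pair $(XA_t,HA_t)$ satisfies the assumptions of Lemma 3.1. Lemma H.1(a) gives $\mathbb P(\sigma_{\min}(XA_t)\le3\tau)\le18d\tau^2$. Therefore
$$\mathbb E\,\Phi(XA_t,HA_t)\le\sqrt{2+2\log d}+\sqrt\pi+72d^2\tau .$$

*Step 2: uniformity over $\mathcal T$.* By (2), $\Phi\le C\sqrt d\,(1+\|E\|_F)/\tau$. So $\Phi(XA_t,HA_t)$ has sub-Gaussian norm at most $Cd/\tau$. Its average over $t$ exceeds its mean by more than $1$ with probability at most $\exp(-cT\tau^2/d^2)$.

Where $\sigma_{\min}(B)\ge\tau$, the derivatives of $Q$ and $R^{-1}$ with respect to $B$ are bounded by $C/\tau$ and $C/\tau^2$. Elsewhere $w=0$. Hence
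$$|\Phi(B,E)-\Phi(B',E')|\le C\sqrt d\,\tau^{-2}\big[(1+\|E\|_F)\|B-B'\|_F+\|E-E'\|_F\big].$$
For $T\ge Cn$, Lemma H.1(b) shows that with probability at least $3/4$, every $M$ satisfies $T^{-1}\sum_t\|MA_t\|_F^2\le9d\|M\|_F^2$. On this event, Cauchy–Schwarz shows that the empirical mean of $\Phi$ is $Cd^{3/2}\tau^{-2}$-Lipschitz on $\mathcal T$.

The set $\mathcal T$ has a net of mesh $c\tau^2d^{-3/2}$ with at most $\exp(Cdn\log(d/\tau))$ points. Take $T=\lceil Cd^3\tau^{-2}n\log(d/\tau)\rceil$. A union bound then gives, with probability at least $1/2$,
$$\sup_{(X,H)\in\mathcal T}\frac1T\sum_t\Phi(XA_t,HA_t)\le C_1\sqrt{\log d}, \tag{5}$$
where $C_1$ does not depend on $c_0\le1$.

Since $1-w\le\zeta$, choosing $c_0$ small makes (5) imply $\sum_tw(XA_t)\ge T/2$ on $\mathrm{St}$. With this choice $T\le Cd^8n$. The frame is invariant because $Q(gB)=gQ(B)$ for $g\in SO(d)$.

*Step 3: the loss on $\mathrm{St}$.* Let $f$ be 1-Lipschitz, and let $X(s)$ be a curve with $(X,\dot X)\in\mathcal T$. Put $w_t=w(XA_t)$ and $Z_t=Q(XA_t)^\top X$. Orbits have diameter at most $2\sqrt d$, so for almost every $s$,
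$$\Big|\frac d{ds}\mathcal I_\nu f(X)\Big|\le\frac{\sum_tw_t\|\dot Z_t\|_F+2\sqrt d\sum_t|\dot w_t|}{\sum_tw_t}\le1+2C_1\sqrt{\log d}.$$
The last step uses (5), together with $\|\dot Z_t\|_F\le1+\|\Omega(XA_t,\dot XA_t)\|_F$ and $|\dot w_t|\le\zeta(XA_t)\|\dot XA_t\|_F/\tau$.

Now take any $X,X'\in\mathrm{St}$. By the signed singular value decomposition, we can rotate them within their orbits so that $XX'^\top=\operatorname{diag}(\cos\theta_i)$. Here $\theta_i\in[0,\pi]$, and only the entry of smallest absolute value may be negative. This alignment minimizes the distance between the orbits.

The rows then satisfy $x_i'=\cos\theta_i\,x_i+\sin\theta_i\,y_i$, where the $y_i$ with $\theta_i\ne0$ are orthonormal and orthogonal to the rows of $X$. If some $\theta_i=\pi$, all other angles vanish, and $y_i$ exists because $n>d$.

The curve with rows $\cos(s\theta_i)x_i+\sin(s\theta_i)y_i$, $0\le s\le1$, satisfies $\dot XX^\top=0$. Its length is $\|\theta\|\le\frac\pi2\|X-X'\|_F$. So the loss on $\mathrm{St}$ is at most $C\sqrt{\log d}$.

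*Step 4: the loss on $\mathcal X_\kappa$.* The measure (3) is the law of $U^\top X$ with $U\sim\mu_X$. By (1),
$$\mathcal W(\nu_X,\nu_{X'})\le\sigma_1(X)\,\mathcal W(\mu_X,\mu_{X'})+\|X-X'\|_F\le C\kappa\sqrt{\log d}\,\|X-X'\|_F .\qquad∎$$

## C Proof of Lemma 3.4

Fix a smooth odd function $a$ with $a(s)=\pi/2$ for $s\ge1/2$. For a singular value decomposition $F=\sum_is_ip_iq_i^\top$, put
$$V_1=\sum_i\sin a(s_i)\,p_iq_i^\top,\qquad V_2=\sum_i\cos a(s_i)\,q_iq_i^\top,\qquad V(F)=\binom{V_1}{V_2}.$$
Let $\mathbf F=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}$. The matrices $V_1$ and $V_2$ are blocks of $\sin a(\mathbf F)$ and $\cos a(\mathbf F)$, so $V$ is well defined and smooth. Moreover $V^\top V=I$. Set $\mathcal P=VV^\top$.

(i) Direct multiplication gives
$$\mathcal P(F)=\operatorname{diag}(I,0)+\operatorname{diag}(-I,I)\,f_1(\mathbf F)+f_2(\mathbf F),$$
where $f_1=\cos^2a$ and $f_2=\sin a\cos a$. Both functions are smooth and vanish outside $(-1/2,1/2)$. The spectral projection of $\mathbf F$ for that interval is $\operatorname{diag}(\Pi_1,\Pi_2)$. Both bounds now follow from Lemma H.3.

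(ii) We have $V(J_uF)=\operatorname{diag}(J_u,I)V(F)$. Hence
$$\det\big(V(F)^\top V(J_uF)\big)=\det(I-2V_1^\top uu^\top V_1)=1-2\|V_1^\top u\|^2 .$$
This is negative, because $\|V_1^\top u\|^2\ge1-\|\Pi_1u\|^2>1/2$.

At the start of the path, $\det(V(F)^\top V(F))=1$. So $V(F)^\top V(F')$ is singular at some point $F'$ of the path. The range of $\mathcal P(F')$ then contains a unit vector annihilated by $\mathcal P(F)$. ∎

## D Proof of Lemma 3.5

Let $\tilde{\mathbb E}$ denote expectation under the law of $(\Xi,U)$ tilted by the density $e^{\Psi-\lambda\|U-O\|_{(k)}}$. Then $F=\tilde{\mathbb E}U$. The relative entropy of the tilt is
$$0\le\Psi-\lambda\,\tilde{\mathbb E}\|U-O\|_{(k)}\le\Psi. \tag{6}$$

(i) Equivariance follows from $\pi_{gY}=g\pi_Y$ and the orthogonal invariance of the norm.

Moving $O$ by $\delta$ changes $\Psi$ by at most $\lambda\delta$. It changes the density by a factor between $e^{-2\lambda\delta}$ and $e^{2\lambda\delta}$, so it changes $F$ by at most $e^{2\lambda\delta}-1$ in operator norm. Subdividing a segment gives the Lipschitz constant $2\lambda$.

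(ii) By (6) and Jensen's inequality, $\|F-O\|_{(k)}\le\Psi/\lambda<k/2$. On the range of $\Pi_2(F)$ we have $\|(O-F)v\|\ge\|v\|/2$. Thus $\|F-O\|_{(k)}\ge\min\{r(F),k\}/2$, and the claim follows.

(iii) Let $m$ be the tilted mean of $\Xi$. Let $(\gamma_\alpha,e_\alpha)$ be the eigenpairs of its tilted covariance. Among laws with a given mean and covariance, the Gaussian is closest to the standard Gaussian in relative entropy. So (6) yields
$$\|m\|_F^2+\sum_\alpha(\gamma_\alpha-1-\log\gamma_\alpha)\le2\Psi .$$
In particular, $\|m\|_F^2\le2\Psi$ and $\sum_{\gamma_\alpha>4}\gamma_\alpha\le8\Psi$.

Differentiating the Gaussian density of $\rho Y+\eta\Xi$ gives
$$\partial_H\Psi=-\frac\rho\eta\langle m,H\rangle,\qquad\partial_HF=\frac\rho\eta\,\tilde{\mathbb E}\big[U\langle\Xi-m,H\rangle\big].$$
The bound for $\Psi$ follows at once.

For $F$, split $H=H'+H''$ along the eigenspaces with $\gamma_\alpha\le4$ and $\gamma_\alpha>4$. Since $\|U\|_2=1$,
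$$\mathbb E\|\partial_{H''}F\|_2^2\le\frac1{\eta^2d}\sum_{\gamma_\alpha>4}\gamma_\alpha\le\frac{8\Psi}{\eta^2d}.$$

The variables $\xi_\alpha=\langle\Xi-m,e_\alpha\rangle/\sqrt{\gamma_\alpha}$ are orthonormal under the tilted law. For any unit vector $v$, Bessel's inequality gives
$$\mathbb E\|(\partial_{H'}F)v\|^2\le\frac4{\eta^2d}\sum_\alpha\big\|\tilde{\mathbb E}[\xi_\alpha Uv]\big\|^2\le\frac4{\eta^2d}.$$
The same bound holds for $v^\top\partial_{H'}F$. Summing over orthonormal bases of the ranges of $\Pi_1$ and $\Pi_2$,
$$\mathbb E\big[\|\Pi_1\partial_{H'}F\|_F^2+\|(\partial_{H'}F)\Pi_2\|_F^2\big]\le\frac{8\,r(F)}{\eta^2d}.$$
To conclude, apply the first bound of Lemma 3.4(i) to $\partial_{H''}F$ and the second to $\partial_{H'}F$. ∎

## E Proof of Theorem 3.3

Assume that $L=L(\nu)$ is finite. We may take $G=O(d)$, since $L\ge1$ and doubling $N$ only affects the constant. By restricting to inputs whose later columns vanish, we may take $n=2d$. All optimal couplings below are chosen measurably.

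For a standard Gaussian $X\in\mathbb R^{d\times2d}$, Lemma H.1(a) gives $\mathbb E\sigma_{\min}(X)^{-2}\le C/d$. By (1) and Cauchy–Schwarz, every coupling of two standard Gaussian matrices satisfies
$$\mathbb E\,\mathcal W(\mu_X,\mu_{X'})\le CL\big(\mathbb E\|X-X'\|_F^2/d\big)^{1/2}. \tag{7}$$

Put $\ell=\log(eN)$. Let $\varepsilon\in(0,1)$ be a small absolute constant, to be chosen last. The constants $C$ in Steps 1–4 do not depend on it. Define
$$\mathcal K=\{4^j:\ (\ell L/\varepsilon^2)^2\le4^j\le d\},\qquad q=|\mathcal K| .$$
We will show that $q<(C_2L/\varepsilon)^2$ for an absolute constant $C_2$. This proves the theorem, because $q\ge\log_4\big(\varepsilon^4d/(\ell L)^2\big)-1$ and $L\ge1$.

Suppose instead that $q\ge(C_2L/\varepsilon)^2$.

*Step 1: a scale with little motion.* For a matrix $M$, let $b_i$ be the Euclidean norm of its singular values with indices in $(4^{i-1},4^i]$, $i\ge0$. Then $2^{-j}\|M\|_{(4^j)}\le\sum_{i\le j}2^{i-j}b_i$. Young's convolution inequality and Cauchy–Schwarz give
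$$\sum_{k\in\mathcal K}\|M\|_{(k)}/\sqrt k\le2\sqrt q\,\|M\|_F. \tag{8}$$

Let $X_\theta=\cos\theta\,X+\sin\theta\,X'$, with $X,X'$ independent and standard Gaussian. Put $h=d^{-1/2}$. Given $(X_0,X_h)$, let $(U,U')$ be a $\mathcal W$-optimal coupling of $\mu_{X_0}$ and $\mu_{X_h}$. By (7), $\mathbb E\|U-U'\|_F\le CL$.

By (8), for $C_2$ large enough some $k\in\mathcal K$ satisfies $\mathbb E\|U-U'\|_{(k)}\le\varepsilon\sqrt k$. Fix this $k$, and put $\theta=\sqrt k\,h\le1$. The pairs $(X_{ih},X_{(i+1)h})$ all have the same law, and $\sqrt k$ is an integer. The triangle inequality therefore yields
$$\mathbb E\,\mathcal W_{(k)}(\mu_{X_0},\mu_{X_\theta})\le\varepsilon k. \tag{9}$$

We now use (4) with this $k$ and with
$$\eta^2=1-\cos\theta\ge\frac k{3d},\qquad\lambda=\frac\ell{\varepsilon k}.$$

*Step 2: the entropy bound.* Let $Y$ be standard Gaussian and $O\sim\pi_Y$. We claim that
$$\mathbb E\,\Psi(Y,O)\le2\ell. \tag{10}$$

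Let $X$ and $X'$ now denote conditionally independent copies of $\rho Y+\eta\Xi$. Their joint law is that of $(X_0,X_\theta)$. Draw $(U,O)$ from a $\mathcal W_{(k)}$-optimal coupling of $\mu_X$ and $\mu_{X'}$. Given $Y$, the matrix $O$ has law $\pi_Y$ and is independent of $X$. By Jensen's inequality,
$$\mathbb E\Psi\le\mathbb E\Big[-\log\int e^{-\lambda\|g-O\|_{(k)}}\,d\mu_X(g)\Big]\le\mathbb E\big[-\log\mu_X(\{U\})+\lambda\|U-O\|_{(k)}\big].$$
The first term is the mean entropy of $\mu_X$, which is at most $\log N$. By (9), the second is at most $\lambda\varepsilon k=\ell$. This proves (10).

*Step 3: a random path to a reflected input.* Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let $y'\in\mathbb R^{2d}$ be standard Gaussian. Take $Y,u,y'$ independent, and put $y=Y^\top u$. Define
$$Y(\phi)=Y+u\big((\cos\phi-1)y+\sin\phi\,y'\big)^\top,\qquad0\le\phi\le\pi .$$
Then $Y(\pi)=J_uY$. The velocity is $H(\phi)=uz^\top$ with $z=\cos\phi\,y'-\sin\phi\,y$.

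For each $\phi$, the variables $Y(\phi)$, $u$ and $z$ are independent, and $Y(\phi)$ and $z$ are standard Gaussian. In particular, $H(\phi)$ has the second moments required in Lemma 3.5(iii).

Fix a large integer $p$. Write $Y_i=Y(i\pi/p)$ and $H_i=H(i\pi/p)$. Given $(Y,u,y')$, draw a Markov chain $O_0,\dots,O_p$ with $O_i\sim\pi_{Y_i}$, in which consecutive states are $\mathcal W$-optimally coupled. Each pair $(Y_i,O_i)$ then has the law considered in Step 2 and is independent of $(u,H_i)$.

Coupling $\pi_{Y_i}$ and $\pi_{Y_{i+1}}$ through a common $\Xi$, inequality (7) gives $\mathbb E\|O_{i+1}-O_i\|_F\le CL/p$.

Build a continuous path of pairs as follows.

1. From $(Y_i,O_i)$, move the first coordinate along $Y(\phi)$ to $Y_{i+1}$.
2. Then move the second coordinate along a segment to $O_{i+1}$.
3. After reaching $(Y_p,O_p)$, move the second coordinate along a segment to $J_uO_0$.

By Lemma 3.5(i), applying $F$ gives a continuous path from $F_0=F(Y_0,O_0)$ to $J_uF_0$.

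Let $\Lambda$ be the total $\|\cdot\|_{(k)}$-length of the segments. Then $\Lambda\le2+2\sqrt k\sum_i\|O_{i+1}-O_i\|_F$. By the definition of $\mathcal K$,
$$\lambda\,\mathbb E\Lambda\le C\lambda L\sqrt k=\frac{C\ell L}{\varepsilon\sqrt k}\le C\varepsilon. \tag{11}$$

*Step 4: the path is too short.* The two expectations in (4) are Gaussian convolutions of bounded functions, and $e^{-\Psi}\ge e^{-2\lambda k}$. Hence $\Psi$ and $\mathcal P(F)$ have first and second $Y$-derivatives that are bounded uniformly in $(Y,O)$.

Their variations along the $i$th arc are therefore at most $\pi/p$ times the norms of their $\partial_{H_i}$-derivatives at $(Y_i,O_i)$, plus errors of mean $O(p^{-2})$. Take $p$ so large that the sum $e_p$ of these errors has mean at most $\varepsilon$.

Write $\Psi_i$ and $F_i$ for the values at $(Y_i,O_i)$. Let $\mathcal A_i$ be the event $\Psi_i<\lambda k/2=\ell/(2\varepsilon)$. We need three estimates.

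First, Lemma 3.5(i) and (iii), together with (10) and (11), give
$$\mathbb E\max_i\Psi_i\le2\ell+C\sqrt{\ell/k}+C\varepsilon\le C\ell .$$
So all the events $\mathcal A_i$ hold with probability at least $1-C\varepsilon$.

Second, Lemma 3.5(ii) and (10) give $\mathbb E[r(F_i)\mathbf 1_{\mathcal A_i}]\le4\varepsilon k$. Also $\ell/k\le\varepsilon$. By Lemma 3.5(iii),
$$\mathbb E\big[\|\partial_{H_i}\mathcal P(F_i)\|_2\mathbf 1_{\mathcal A_i}\big]\le C\sqrt{\frac{4\varepsilon k+2\ell}k}\le C\sqrt\varepsilon .$$
When all the $\mathcal A_i$ hold, the operator-norm length of the path $\mathcal P(F)$ is at most
$$\frac\pi p\sum_{i<p}\|\partial_{H_i}\mathcal P(F_i)\|_2\mathbf 1_{\mathcal A_i}+C\lambda\Lambda+e_p .$$
The middle term comes from Lemmas 3.4(i) and 3.5(i). The whole expression has mean at most $C\sqrt\varepsilon$.

Third, $u$ is independent of $(Y_0,O_0)$, so
$$\mathbb P\big(\mathcal A_0\text{ and }\|\Pi_1(F_0)u\|^2\ge\tfrac12\big)\le\frac2d\,\mathbb E[r(F_0)\mathbf 1_{\mathcal A_0}]\le8\varepsilon .$$

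Combining the three estimates, with probability at least $1-C\sqrt\varepsilon$ the path $\mathcal P(F)$ has length less than $1$ and $\|\Pi_1(F_0)u\|^2<1/2$. For small $\varepsilon$ this probability is positive, which contradicts Lemma 3.4(ii). ∎

## F Proof of Lemma 4.1

Put $K=8dn$. Call a set of triples $(t,I,j)$ a *prefix set* if it is closed under decreasing $j$. There are at most $nd^2$ pairs $(t,I)$. So for $s\in\{K,2K\}$, the number of prefix sets of size $s$ is at most $\binom{nd^2+s}{s}\le(2d)^s$.

By Lemma H.1(b) and a union bound, the following holds with probability at least $1-(2d)^{2K}e^{-8dK}\ge3/4$:

($*$) For every prefix set of size at most $2K$, the horizontal concatenation of its matrices has operator norm at most $6\sqrt{dK}$.

Take a Frobenius net of mesh $\delta=\tau/(9\sqrt d)$ in the set of $n\times d$ matrices with orthonormal columns. It can be chosen with at most $(27d/\tau)^{dn}$ points.

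Suppose that ($*$) holds and that the first claim fails at $X$. Put $V=(v_1,\dots,v_d)$. Then some prefix set of size $K$ has $\sigma_{\min}(V_I^\top A_{t,I,j})\le2\tau$ for all its triples. Let $V'$ be the net point nearest to $V$. Summing over this prefix set,
$$\sum\|(V_I-V_I')^\top A_{t,I,j}\|_F^2\le36dK\delta^2<K\tau^2/2 .$$
So at least $K/2$ of its triples satisfy $\sigma_{\min}(V_I'^\top A_{t,I,j})\le3\tau$.

For fixed $V'$, these events are independent. By Lemma H.1(a), each has probability at most $9\tau\sqrt d$. A union bound over prefix sets, their subsets and net points bounds the total probability by
$$(2d)^K\,2^K\,(27d/\tau)^{dn}\,(9\tau\sqrt d)^{K/2}\le(Cd^{11}\tau^3)^{dn}.$$
This is at most $1/4$ when $c_1$ is small, which proves the first claim.

For the second claim, fix $I$. The triples with $j\le j_{t,I}(X)$ form a prefix set of size at most $K+n\le2K$. By ($*$) and Cauchy–Schwarz, the average in question is at most
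$$n^{-1}\sqrt{2K}\cdot6\sqrt{dK}\,\|M\|_F\le Cd^{3/2}\|M\|_F .\qquad∎$$

## G Proof of Theorem 4.2

*Step 1: the size.* Fix $X$ and $t$. Each test in Algorithm 1 changes its outcome at most once as $\omega$ increases. Only the $d-1$ cut tests and the tests with $j<j_{t,I}(X)$ can change the output. So there are at most $d+\sum_I(j_{t,I}(X)-1)$ outputs. Summing over $t$ and using Lemma 4.1 gives at most $9dn$ atoms.

*Step 2: the motion of a block.* Fix $X\in\mathcal G$ and a direction $H$ with $\|H\|_F=1$. Dots denote derivatives along $H$. The partitions arising at $X$ are nested, so at most $2d$ distinct blocks occur. Let $I$ be one of them, and let $\sigma_I$ be its largest singular value.

Complete the right singular vectors to a basis of $\mathbb R^n$, and put $\sigma_l=0$ for $l>d$. Let $H_{il}=u_i^\top Hv_l$, where the $u_i$ are the left singular vectors, with $H_{il}=0$ for $i>d$. For $i\in I$ and $l\notin I$, first-order perturbation of $X^\top X$ gives
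$$|v_l^\top\dot P_Iv_i|=\frac{|\sigma_iH_{il}+\sigma_lH_{li}|}{|\sigma_i^2-\sigma_l^2|}\le\frac{2d\,(|H_{il}|+|H_{li}|)}{\max\{\sigma_i,\sigma_l\}}.$$
The inequality holds because either $\sigma_l=0$ or a cut separates $i$ from $l$, and $1-e^{-1/d}\ge1/(2d)$. The diagonal blocks of $\dot P_I$ vanish. Therefore
$$\sigma_I\|\dot P_I\|_F\le Cd,\qquad\|S\dot P_I\|_F\le Cd. \tag{12}$$

By Lemma 4.1 and (12), with the outer sum over the blocks that occur,
$$D:=\sum_I\frac{\sigma_I}\tau\cdot\frac1n\sum_t\sum_{j\le j_{t,I}(X)}\|\dot P_IA_{t,I,j}\|_F\le\frac{Cd^{7/2}}\tau .$$

*Step 3: a local Lipschitz bound.* Run the algorithm at $X$ and at $X'=X+hH$ with the same $(t,\omega)$. Call the partition, together with the chosen indices $j$, the *record* of a run. We compare the outputs by first moving $X$ to $X'$ with the record fixed, and then changing the record.

With the record fixed, the output is smooth near $X$ and $\det g$ is constant. Differentiating $P_IW_I=W_I$ gives $\dot W_I=\dot P_IW_I+W_IW_I^\top\dot W_I$. By (2), (12) and Lemma H.2(b), the mean speed of $W^\top S$ is at most $\sqrt2+Cd^2+\sqrt2D$.

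If the records differ, let $I$ be the first block of the run at $X$ that is not reproduced at $X'$ with the same index. At $X'$, the two records produce the same rows before $I$. The remaining rows have norm at most $\sqrt d\,\sigma_I(X')$ under either record. So the change of record costs at most $2\sqrt d\,\sigma_I(X')$. It has one of two causes.

- *The cut test at some $l\in I$ changes.* This has probability at most $2dh/\sigma_{l+1}+o(h)$. For small $h$ it requires $\sigma_l/\sigma_{l+1}\le e^{2/d}$, and then $\sigma_I\le e^3\sigma_{l+1}$. The total expected cost is at most $Cd^{5/2}h+o(h)$.
- *A test $(t,I,j)$ with $j\le j_{t,I}(X)$ changes.* Given $t$, this has probability at most $h\|\dot P_IA_{t,I,j}\|_F/\tau+o(h)$. The total expected cost is at most $2\sqrt d\,Dh+o(h)$.

The error terms are uniform over unit directions $H$. Altogether,
$$\limsup_{X'\to X}\frac{\mathcal W(\nu_X,\nu_{X'})}{\|X-X'\|_F}\le\frac{Cd^4}\tau\le Cd^8 .$$

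*Step 4: extension.* Since $n>d$, the complement of $\mathcal G$ is a semialgebraic set of codimension at least two. So for almost every pair of inputs, the segment between them lies in $\mathcal G$. By Step 3 and continuity, $\nu$ is $Cd^8$-Lipschitz on $\mathcal G$.

It therefore extends to $\mathbb R^{d\times n}$ with the same constant. Invariance, support on the orbit and the bound on the number of atoms all pass to limits. ∎

## H Auxiliary Lemmas

**Lemma H.1.** *Let $B$ be an $a\times b$ standard Gaussian matrix with $a\le b$, and let $x>0$.*

*(a) (Halko et al., 2011, Proposition A.3.)*
$$\mathbb P(\sigma_{\min}(B)\le x)\le\Big(\frac{ex\sqrt b}{b-a+1}\Big)^{b-a+1}.$$

*(b) (Davidson and Szarek, 2001, Theorem II.13.)*
$$\mathbb P(\|B\|_2>\sqrt a+\sqrt b+x)\le e^{-x^2/2}.$$

The cited form of (a) assumes $a\ge2$. For $a=1$ it is the usual lower tail bound for a chi-squared variable.

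**Lemma H.2.** *Let $X,X'\in\mathbb R^{d\times n}$.*

*(a) (Li, 1995.) If both have rank $d$, then $\|\hat X-\hat X'\|_F\le3\|X-X'\|_F/\sigma_{\min}(X)$.*

*(b) (Araki and Yamagami, 1981.) $\|(X^\top X)^{1/2}-(X'^\top X')^{1/2}\|_F\le\sqrt2\,\|X-X'\|_F$.*

**Lemma H.3.** *Let $f$ be smooth and vanish outside $(-1/2,1/2)$. Let $M$ and $E$ be symmetric, and let $\Pi$ be the spectral projection of $M$ for that interval. Then, with $C_f$ depending only on $f$,*
$$\|Df(M)[E]\|_2\le C_f\|E\|_2,\qquad\|Df(M)[E]\|_F\le C_f\|\Pi E\|_F .$$

*Proof.* Write $f(M)=\int\hat f(s)e^{isM}ds$. The derivative of $e^{isM}$ along $E$ has operator norm at most $|s|\,\|E\|_2$, which gives the first bound.

In an eigenbasis of $M$, the entries of $Df(M)[E]$ are those of $E$ multiplied by divided differences of $f$ (Bhatia, 1997, Theorem V.3.3). These multipliers are bounded by $\|f'\|_\infty$. They vanish when both eigenvalues lie outside the interval, which gives the second bound. ∎
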